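# A Minimax Cache Size for Doubly Intractable Exponential Families with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Stein variational gradient descent (MC-SVGD) saves time by caching simulations at a few parameter values, which we call anchors, and reusing them elsewhere. We determine how far this reuse can go. We consider exponential families of fixed dimension $d$ with a Gaussian prior, an approximately known mode, and Fisher information at most $L$ times the prior precision. A procedure sees only $M$ exact draws of the sufficient statistic and returns a distribution with bounded second moment. We measure its worst-case error by kernel Stein discrepancy or total variation. If $L<3/2$, one anchor gives the optimal rate $M^{-1/2}$. If $L>3/2$, no bounded number of anchors does, and order $\log\log M$ anchors are necessary and sufficient. For large $L$, the coefficient of $\log\log M$ is $L^{d/2}$ for anchors fixed in advance and $L^{(d-1)/4}$ for adaptive anchors, up to factors exponential in $d$ and, in the adaptive case, a factor $\log L$. With one anchor, the exact exponent in total variation is $\min\{1/2,(1+2L)^{-1/2}\}$. By comparison, on a Gaussian model the refresh rule of MC-SVGD needs at least order $(\log m)^{d/2}$ anchors of $m$ draws each to reach Stein discrepancy of order $m^{-1/2}$.

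## 1 Introduction

Many likelihoods for lattices, networks and counts contain a normalizing function $Z(\theta)$ that cannot be evaluated. The resulting posterior is called doubly intractable, and inference relies on auxiliary data simulated from the model. A batch simulated at one parameter value can be reweighted to serve others, whereas simulating at a new value usually means starting a new sampler. The number of distinct simulation points, or *anchors*, is therefore a basic cost.

Several methods reduce this cost. Boland et al. (2018) simulate on a grid before running a Markov chain, and Park and Haran (2020) interpolate importance sampling estimates of $Z$. Roy and Evangelou (2018) give criteria for selecting the proposals. Tan and Friel (2020) add an anchor whenever the effective sample size (ESS) becomes small. Lee et al. (2024) combine this rule with Stein variational gradient descent (SVGD; Liu and Wang, 2016). For the resulting MC-SVGD, with $n$ particles and batches of size $m$, they state the rate $\mathcal O((\log\log n)^{-1/2})+\mathcal O(m^{-1/2})$ in kernel Stein discrepancy (KSD). The particle term has since been improved for exact scores (Banerjee et al., 2025). The Monte Carlo term is derived for simulations made at the particle itself, so it does not say how much reuse is compatible with that rate.

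Related theory does not answer this question. Habeck et al. (2020) obtain the Monte Carlo rate for importance sampling posteriors under envelope conditions on the unnormalized likelihood. Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine sample sizes for one proposal and one target. The closest results concern a single ratio of partition functions in a one-parameter family. There, Štefankovič et al. (2009) show that adaptive cooling schedules can be roughly quadratically shorter than fixed ones. Kolmogorov (2018) and Guo et al. (2026) prove lower bounds on the number of draws when only the sufficient statistic is observed. We adopt that model of access.

In this manuscript, we bound the minimax error of posterior approximation from $M$ draws at $K$ anchors. We assume a Gaussian prior, an approximately known mode, and Fisher information at most $L$ in units of the prior precision. For $L>3/2$ the error is

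$$M^{-1/2+e^{-\Theta(K)}},$$

in the sense of Theorem 1. Hence no refresh rule, reweighting scheme or emulator can keep the Monte Carlo rate uniformly over these models with a bounded cache, while order $\log\log M$ anchors are enough. For large $L$, adaptive placement reduces the coefficient to about its square root or less. The threshold $3/2$ is sharp. We also find the exact exponent for one anchor, both in total variation and for Stein kernels that resolve fine enough scales. To our knowledge, these are the first matching bounds on the number of anchors needed to approximate a doubly intractable posterior.

Section 2 fixes the setting. Section 3 describes the procedure behind the upper bounds and states the theorems. Section 4 treats three examples, including the ESS rule, and Section 5 discusses what remains open. All proofs are in the supplement.

## 2 Background

This section sets up the model and the class of procedures to which the lower bounds apply.

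### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. For a probability measure $\mu$ on $\mathbb R^d$, let

$$Z(\theta)=\int e^{\theta\cdot s}\mu(ds),\qquad A=\log Z,\qquad \mu_\theta(ds)=e^{\theta\cdot s-A(\theta)}\mu(ds).$$

The posterior $\Pi$ has density $\pi\propto e^{-V}$, where $V(\theta)=|\theta|^2/2+A(\theta)$.

Every natural exponential family on $\mathbb R^d$ with a Gaussian prior can be put in this form. Rescale so that the prior is $N(\vartheta_0,\mathrm{Id})$, and measure $\theta$ from a preliminary mode estimate $\vartheta_1$. If $S$ is the sufficient statistic and $\mathbf x$ the data, then $\mu$ is the law of $S(\mathbf y)-S(\mathbf x)+\vartheta_1-\vartheta_0$ for $\mathbf y$ simulated at $\vartheta_1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. The Stein operator is $\mathcal A_\Pi\phi=\nabla\cdot\phi-\phi\cdot\nabla V$, and

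$$\mathrm{KSD}(Q,\Pi)=\sup_{\|\phi\|_{\mathcal H^d}\le1}\mathbb E_Q[\mathcal A_\Pi\phi].$$

The loss $\Delta(Q,\Pi)$ is either KSD or total variation (TV).

Positive constants $c,C$ may change between lines. They depend on $d$ and on the quantities $L,k,\sigma,b$ in Section 3.3, but not on $M$, $K$ or $\mu$. The symbol $C_0$ denotes a sufficiently large universal constant.

### 2.2 Monte Carlo Stein Variational Gradient Descent

The score of $\Pi$ is $-\theta-\mathbb E_{\mu_\theta}[s]$. MC-SVGD stores anchors $\psi$, each with $m$ draws from $\mu_\psi$. At a particle $\theta$, it gives the draws of the nearest anchor normalized weights $w_i\propto e^{(\theta-\psi)\cdot s_i}$. If $\mathrm{ESS}=1/\sum_iw_i^2$ is at least $\tau m$, it estimates the score with these weights. Otherwise $\theta$ becomes a new anchor with a fresh batch.

We allow much more general methods. An *$(M,K)$-procedure* requests at most $M$ exact draws $s_i\sim\mu_{\psi_i}$, where the $\psi_i$ take at most $K$ distinct values, and returns a probability measure $Q$. It knows $d$ and $L$, may randomize, and has unlimited computing time. It has no other access to $\mu$.

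The design is *adaptive* if $\psi_i$ may depend on earlier draws. It is *fixed* if the anchors are chosen before any draw. MC-SVGD with exact simulation and a cache of at most $K$ entries is an adaptive $(Km,K)$-procedure. Its preliminary search for the mode is represented only by our choice of origin.

## 3 Minimax Cache Size for Doubly Intractable Distributions

We first describe an estimator and two ways to place its anchors. We then state the bounds.

### 3.1 Convex Hull Importance Sampling

Write $\widehat{\mathbb E}_\psi$ for the average over the draws at $\psi$. The origin is always an anchor. At each anchor we estimate $Z$ by the geometric bridge of Meng and Wong (1996),

$$\check Z(\psi)=\widehat{\mathbb E}_0[e^{\psi\cdot s/2}]\big/\widehat{\mathbb E}_\psi[e^{-\psi\cdot s/2}].$$

Suppose $\theta$ lies in the convex hull of anchors $\psi_1,\dots,\psi_N$. Partition $\mathbb R^d$ into cells $E_i$ on which $\psi_i\cdot s=\max_j\psi_j\cdot s$, and set

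$$\widehat Z(\theta)=\sum_{i=1}^N\check Z(\psi_i)\,\widehat{\mathbb E}_{\psi_i}[g_i],\qquad g_i(s)=e^{(\theta-\psi_i)\cdot s}\mathbf 1_{E_i}(s).\tag{1}$$

This is a variant of the maximum heuristic of Veach and Guibas (1995). The hull condition gives $0\le g_i\le1$, even if no anchor is close to $\theta$.

To obtain a posterior, write $\langle x\rangle=\min\{1,|x|\}$. Let $\mathcal C$ be the set of convex functions $\Phi$ with $\Phi(0)=0$, $|\nabla\Phi(0)|\le1$ and $L$-Lipschitz gradient. Choose $\widetilde A\in\mathcal C$ that minimizes

$$\mathcal E(\Phi)=\int(1+|\theta|)^2\,\big\langle\log\widehat Z(\theta)-\Phi(\theta)\big\rangle\,e^{-|\theta|^2/2-\Phi(\theta)}d\theta\tag{2}$$

to within $1/M$. The output $\widetilde\Pi$ has density proportional to $e^{-|\theta|^2/2-\widetilde A(\theta)}$. It is strongly log-concave with a Lipschitz score, so SVGD can be run on it without further simulation. We make no claim about the running time of (2).

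### 3.2 Implementation Details

Put $\kappa=\sqrt{1+L}$ and $r_j=2^{1-j}\sqrt{\log M}$ for $j\ge0$. Anchors come in *blocks*, each labeled by a radius. For $|\theta|>r_0$ we set $\widehat Z(\theta)=1$.

**Fixed design.** The block labeled $r_j$ is an $r_j/(12\kappa)$-net of $B(0,2r_j)$ with at most $N_{\rm fix}=(1+48\kappa)^d$ points. To estimate $Z(\theta)$, take the block with the smallest label $r_j\ge|\theta|$. Apply (1) to its points within distance $r_j/(6\kappa)$ of $\theta$.

**Adaptive design.** Keep the preceding blocks down to the first label $r_{j_0}\le\sqrt{\log M/(16L)}$. The index $j_0$ depends only on $L$. From a pilot sample at the origin, compute $\widehat V(\theta)=|\theta|^2/2+\log\widehat{\mathbb E}_0[e^{\theta\cdot s}]$. For $r=0.9^ir_{j_0}$ with $i\ge0$, let

$$\mathcal B_r=\mathrm{conv}\{\theta\in\mathbb Z^d:\ |\theta|\le2r,\ \widehat V(\theta)\le(1.05r)^2/2\}.$$

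Lemma S8 gives a polytope $P_r$ with at most $N_{\rm ad}=C_0^dL^{(d-1)/4}$ vertices such that

$$\mathcal B_r\subset P_r\subset\mathcal B_r+B(0,r/(10\kappa)).$$

Its vertices form a block labeled $r$. A point that lies in some polytope uses the one with the smallest label. Other points use the nets.

**Allocation.** In both designs, blocks are added in order of decreasing label. We stop before the label falls below a constant $r_{\min}(d,L)\ge1$ or the number of anchors could exceed $K$. The pilot and the bridge each receive $\lfloor M/4\rfloor$ separate draws at the origin. Each anchor in a block labeled $r$ receives $\lfloor M/(24Nr)\rfloor$ draws, where $N$ bounds the block sizes. The reciprocals of the labels sum to at most $12$, so the total is at most $M$.

### 3.3 Theoretical Justification

Our results use three assumptions.

**Assumption 1** (Bounded information, approximate mode). *$Z$ is finite everywhere, $\nabla^2A\preceq L\,\mathrm{Id}$, and $|\nabla A(0)|\le1$.*

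**Assumption 2** (Translation-invariant kernel). *The kernel is $k(\theta,\theta')=\int e^{i\omega\cdot(\theta-\theta')}\hat k(\omega)d\omega$, with $\hat k>0$ even. For some $\sigma>0$,*

$$\int(1+|\omega|^2)\Big(\hat k(\omega)+\frac{e^{-\sigma^2|\omega|^2}}{\hat k(\omega)}\Big)d\omega<\infty.$$

**Assumption 3** (Bounded second moment). *The output satisfies $\int|\theta|^2dQ\le b$ for a fixed $b\ge2d+1$.*

Under Assumption 1, $\Pi$ is strongly log-concave with a $(1+L)$-Lipschitz score. It therefore meets the conditions that Lee et al. (2024) place on the target. Assumption 2 holds for the RBF kernel $\exp(-|\theta-\theta'|^2/h)$ with any $\sigma^2>h/4$, and for the inverse multiquadric kernel with every $\sigma>0$. Some condition like Assumption 3 is needed, because mass escaping to infinity can make the RBF discrepancy small when $d\ge3$ (Gorham and Mackey, 2017).

For either type of design and either loss, define

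$$\mathcal R(M,K)=\inf\ \sup_\mu\ \mathbb E\,\Delta(Q,\Pi).$$

The infimum is over $(M,K)$-procedures satisfying Assumption 3, and the supremum is over models satisfying Assumption 1.

The lower bounds compare two lattice models that differ in the weight of one atom (Lemma S1). A small KSD forces $Q$ to put mass far into the tails (Lemma S2), so no output suits both models (Lemma S3). The models can be distinguished only from anchors in a particular region (Lemma S4). A self-similar construction produces disjoint regions of this kind at geometrically spaced scales between $1$ and $\sqrt{\log M}$ (Lemma S5). The upper bounds show that one block per scale is enough (Lemmas S6–S8).

**Theorem 1** (Error with $K$ anchors). *Suppose Assumptions 1–3 hold and $L>3/2$. For each type of design there are constants $\Lambda_-,\Lambda_+>0$, depending only on $d$ and $L$, such that for either loss, all $M\ge C$ and all $K\ge1$,*

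$$c\,M^{-1/2+c\exp(-K/\Lambda_-)}\ \le\ \mathcal R(M,K)\ \le\ C\,M^{-1/2+C\exp(-K/\Lambda_+)}.\tag{3}$$

*If $L\ge C_0$, they can be chosen as follows.*

| Design | $\Lambda_-$ | $\Lambda_+$ |
|---|---|---|
| Fixed | $C_0^{-d}L^{d/2}$ | $C_0^{d}L^{d/2}$ |
| Adaptive | $C_0^{-d}L^{(d-1)/4}/\log L$ | $C_0^{d}L^{(d-1)/4}$ |

Thus the rate $\mathcal O(M^{-1/2})$ requires $K\ge\Lambda_-\log\log M-\mathcal O(1)$, and it is attained once $K\ge\Lambda_+\log\log M$. Setting $M=Km$ shows that a uniform $\mathcal O(m^{-1/2})$ guarantee for any variant of MC-SVGD covered by Section 2.2 requires $K\ge(\Lambda_--o(1))\log\log m$. This holds for any number of particles and iterations.

**Theorem 2** (Error with one anchor). *Suppose Assumptions 1–3 hold.*

1. *For every $L>0$ and $K\ge1$, $\mathcal R(M,K)\ge cM^{-1/2}$. If $L<3/2$, then $\mathcal R(M,1)\le CM^{-1/2}$.*
2. *If $L\ge3/2$, then $\mathcal R(M,1)\le M^{-1/\sqrt{1+2L}+o(1)}$ as $M\to\infty$. The matching lower bound holds for TV. It also holds for KSD if Assumption 2 is satisfied with $\sigma^2\le1/L$.*

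The last condition always holds for the inverse multiquadric kernel. It holds for the RBF kernel when $h<4/L$. Theorem 1 has no such restriction.

## 4 Applications

We use three examples to show what the bounds mean for MC-SVGD and where they come from.

### 4.1 A Gaussian Location Model

The ESS rule demands the same relative accuracy in the tails as at the mode. This makes its cache much larger than necessary.

**Proposition 1** (Cache size of the ESS rule). *Let $\mu=N(0,L\,\mathrm{Id})$ and $\tau\in(0,1]$, and suppose Assumption 2 holds. Run MC-SVGD with exact draws, $m\ge C$, and any particles and step sizes. With probability at least $1-C(\log m)^{d/2}/m$, the following holds at every iteration. If the particle distribution $Q$ satisfies Assumption 3 and $\mathrm{KSD}(Q,\Pi)\le m^{-1/4}$, then the cache holds at least $c(\log m)^{d/2}$ anchors once the scores of those particles have been evaluated. The constants may also depend on $\tau$.*

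A run that reaches error $\mathcal O(m^{-1/2})$ therefore uses at least $cm(\log m)^{d/2}$ draws, with high probability. By Theorems 1 and 2, the same error is attainable in expectation with $m$ draws in total at $\mathcal O(\log\log m)$ anchors, for every model in the class.

### 4.2 A Self-Similar Lattice Model

The hard models have log normalizing functions close to rescalings of

$$F_0(\theta)=\tfrac\lambda2(|\theta|-1)_+^2,\qquad\lambda<L.$$

The likelihood is almost flat inside a sphere and curved outside it. Put $\alpha=(1+2\lambda)^{-1/2}$. To leading exponential order, there is a value of the statistic that has probability $\varepsilon$ at the mode but affects the posterior by $\varepsilon^\alpha$.

From $M$ draws at the mode, its weight is uncertain by a relative amount $(M\varepsilon)^{-1/2}$. The posterior error is then $M^{-1/2}\varepsilon^{\alpha-1/2}$. This exceeds the Monte Carlo rate exactly when $\alpha<1/2$, that is, when $\lambda>3/2$. Taking $\varepsilon=1/M$ gives the exponent in Theorem 2. Repeating the sphere at geometrically spaced radii gives Theorem 1. The supplement makes this outline rigorous.

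### 4.3 A Model with a Bounded Statistic

Potts and exponential random graph models on a given graph have $|s|\le s_{\max}$. The importance weight from the origin is then at most $e^{2s_{\max}|\theta|}$. Lemma S6 gives the rate $M^{-1/2}$ with one anchor, but with a constant depending on $s_{\max}$. Our hard models have unbounded support. The lower bounds concern guarantees that depend only on the Lipschitz constant, and they do not assert slow convergence for a particular finite model.

## 5 Discussion

For Gaussian priors and bounded Fisher information, the worst-case cache size needed for the Monte Carlo rate jumps from one to order $\log\log M$ at $L=3/2$. The results support adaptive anchor placement, which lowers the exponent of $L$ from $d/2$ to $(d-1)/4$. They also limit what better importance sampling can achieve: for large $L$, the coefficient of $\log\log M$ is exponential in $d$ for every procedure in our model.

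Several questions remain. We have not closed the factor $\log L$ for adaptive designs, found the cache size at $L=3/2$, or found the one-anchor exponent for wide RBF kernels. Our bounds take $M$ large for fixed $d$ and $L$. They count exact draws and anchors, not arithmetic. A practical refresh rule that attains them would be useful.

---

# Supplementary Material

We use one elementary fact repeatedly. If $g\ge0$ has a $\Lambda$-Lipschitz gradient, then $|\nabla g|^2\le2\Lambda g$, and hence

$$\sqrt{2g}\ \text{ is }\sqrt\Lambda\text{-Lipschitz}.\tag{S1}$$

## A Theoretical Results for the Lower Bounds

Call $F:\mathbb R^d\to\mathbb R$ *regular*, with parameters $0<\ell\le L_1<L$, if it is even, $F(0)=0$, and both $F-\ell|\cdot|^2/2$ and $L_1|\cdot|^2/2-F$ are convex. Its convex conjugate $F^*$ is then $1/L_1$-strongly convex and has a $1/\ell$-Lipschitz gradient. Put

$$D(s,\theta)=F(\theta)+F^*(s)-s\cdot\theta\ge0.$$

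In this section, constants may depend on $\ell$ and $L_1$, but not otherwise on $F$.

**Lemma S1** (A lattice model with a prescribed potential). *There are $\eta,a_0\in(0,1]$ with the following property. For regular $F$, the measure $\mu(\{z\})\propto e^{-F^*(z)}$ on $\eta\mathbb Z^d$ satisfies Assumption 1 with $\nabla A(0)=0$, and*

$$|A-F|\le C,\qquad|\nabla A-\nabla F|\le C,\qquad ce^{-D(z,\theta)}\le\mu_\theta(\{z\})\le Ce^{-D(z,\theta)}.$$

*For each lattice point $z$ and $0<a\le a_0$, the probability measure $\mu'\propto\mu+a\mu(\{z\})\delta_z$ also satisfies Assumption 1.*

*Proof.* Let $g_\theta(y)=\exp\{-D(\nabla F(\theta)+y,\theta)\}$. Then

$$e^{-|y|^2/(2\ell)}\le g_\theta(y)\le e^{-|y|^2/(2L_1)},\qquad|\nabla g_\theta(y)|\le\ell^{-1}|y|e^{-|y|^2/(2L_1)}.$$

Hence the Riemann sums of $g_\theta$, $yg_\theta$ and $yy^\top g_\theta$ over any translate of $\eta\mathbb Z^d$ are within $C\eta$ of the integrals, uniformly in $\theta$.

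By the inequality of Brascamp and Lieb (1976), a density with a $1/L_1$-strongly convex potential has covariance at most $L_1\mathrm{Id}$. This applies to the density proportional to $g_\theta$. Since $\mu_\theta(\{z\})\propto g_\theta(z-\nabla F(\theta))$, we can fix $\eta$ so that

$$\nabla^2A(\theta)=\mathrm{Cov}(\mu_\theta)\preceq\tfrac12(L+L_1)\mathrm{Id}\quad\text{for all }\theta.$$

The same bounds give $|\nabla A-\nabla F|\le C$ and $c\le\Sigma_\theta\le C$, where $\Sigma_\theta=\sum_ze^{-D(z,\theta)}$. The other estimates follow from $A=F+\log(\Sigma_\theta/\Sigma_0)$ and $\mu_\theta(\{z\})=e^{-D(z,\theta)}/\Sigma_\theta$. Symmetry gives $\nabla A(0)=0$.

Finally, $d\mu'_\theta/d\mu_\theta\le1+a$, so $\mathrm{Cov}(\mu'_\theta)\preceq(1+a)\mathrm{Cov}(\mu_\theta)$. The mean of $\mu'$ has norm at most $a|z|\mu(\{z\})\le Ca$. Both conditions of Assumption 1 hold for small $a_0$. ∎

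Changing the weight of one value is also the perturbation in the nonadaptive bound of Guo et al. (2026). For KSD there is an extra difficulty: the discrepancy detects a change of score only where $Q$ has mass. The next lemma supplies that mass. Put $r_d=\sqrt{2d+2}$.

**Lemma S2** (Small KSD forces tail mass). *Let Assumptions 1–3 hold with $\nabla A(0)=0$. There are $c,C$ such that, for every $\theta_0$, the inequality*

$$\mathrm{KSD}(Q,\Pi)\le c\exp\{-V(\theta_0)-\tfrac12\sigma^2|\nabla V(\theta_0)|^2-C|\theta_0|\}$$

*implies $Q(B(\theta_0,r_d))\ge c\exp\{-V(\theta_0)-C|\theta_0|\}$.*

*Proof.* Write $\delta=\mathrm{KSD}(Q,\Pi)$ and $G_x(\theta)=e^{-|\theta-x|^2/(2\sigma^2)}$. The squared norm of $f\in\mathcal H$ is a constant multiple of $\int|\hat f|^2/\hat k$. Assumption 2 and translation invariance therefore give

$$\|(\cdot-y)G_x\|_{\mathcal H^d}\le C_1(1+|x-y|).\tag{S2}$$

Let $q(x)=\int G_x\,dQ$ and $dQ_x=G_x\,dQ/q(x)$. Let $y(x)$ minimize $U_x=V+|\cdot-x|^2/(2\sigma^2)$, and let $V_\sigma(x)$ be the minimum. The Moreau envelope $V_\sigma$ is convex, with gradient $(x-y(x))/\sigma^2$. Since $V\ge V(0)=0$, we have $V_\sigma\ge V_\sigma(0)=0$ and $|x-y(x)|\le|x|$.

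For $\phi=(\cdot-y(x))G_x$, strong convexity gives

$$\mathcal A_\Pi\phi=G_x\big[d-(\theta-y(x))\cdot\nabla U_x\big]\le G_x\big[d-|\theta-y(x)|^2\big].$$

Integrate against $Q$ and use (S2). Whenever $q(x)\ge C_1\delta(1+|x|)$, we obtain

$$\mathbb E_{Q_x}|\theta-y(x)|^2\le d+1,\qquad|\nabla(\log q+V_\sigma)(x)|=\frac{|\mathbb E_{Q_x}\theta-y(x)|}{\sigma^2}\le\frac{\sqrt{d+1}}{\sigma^2}.\tag{S3}$$

Take $x_0=\theta_0+\sigma^2\nabla V(\theta_0)$. Then $y(x_0)=\theta_0$, $|x_0|\le C|\theta_0|$, and $V_\sigma(x_0)=V(\theta_0)+\sigma^2|\nabla V(\theta_0)|^2/2$. Define

$$q_*=\exp\{-b/(2\sigma^2)-V_\sigma(x_0)-\sqrt{d+1}\,|x_0|/\sigma^2\}.$$

With suitable constants, the hypothesis gives $C_1\delta(1+|x_0|)\le q_*/2$. Jensen's inequality gives $q(0)\ge e^{-b/(2\sigma^2)}$.

Move along the segment from $0$ to $x_0$, on which $V_\sigma\le V_\sigma(x_0)$. As long as $q\ge q_*/2$, the bounds (S3) hold, and integrating the second gives $q\ge q_*$. By continuity, $q\ge q_*$ on the whole segment.

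Markov's inequality in (S3) now yields $\int_{B(\theta_0,r_d)}G_{x_0}dQ\ge q_*/2$. On this ball,

$$G_{x_0}\le\exp\{-\sigma^2|\nabla V(\theta_0)|^2/2+r_d|\nabla V(\theta_0)|\}.$$

Dividing proves the claim. ∎

We can now separate the two models of Lemma S1. Define

$$I(s,\theta)=\tfrac12|\theta|^2+F(\theta)+D(s,\theta),\qquad I'(\theta)=\tfrac12|\theta|^2+F(\theta)+\tfrac12\sigma^2|\theta+\nabla F(\theta)|^2.$$

When the loss is TV, set $I'=0$ instead.

**Lemma S3** (Separation). *Let $\mu,\mu',z,a$ be as in Lemma S1, with posteriors $\Pi,\Pi'$. There is a constant $C_2$ such that, if $|z-\nabla F(\theta_0)|\ge C_2$, every $Q$ satisfying Assumption 3 has*

$$\max\{\Delta(Q,\Pi),\Delta(Q,\Pi')\}\ge ce^{-C(|\theta_0|+|z|)}\min\{ae^{-I(z,\theta_0)},e^{-I'(\theta_0)}\}.$$

*Proof.* Put $p(\theta)=\mu_\theta(\{z\})$, so that $\nabla\log p=z-\nabla A$. Up to an additive constant, the log normalizing function of $\mu'$ is $A+\log(1+ap)$.

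Let $B=B(\theta_0,r_d)$, and let $u$ be the unit vector along $z-\nabla F(\theta_0)$. For large $C_2$, Lemma S1 gives, throughout $B$,

$$u\cdot(z-\nabla A)\ge1,\qquad p\ge ce^{-D(z,\theta_0)-C(|\theta_0|+|z|)}.\tag{S4}$$

First consider KSD. If the hypothesis of Lemma S2 fails, then $\mathrm{KSD}(Q,\Pi)\ge ce^{-I'(\theta_0)-C|\theta_0|}$ and we are done. Otherwise that lemma bounds $Q(B)$ from below.

Let $\zeta$ minimize the coercive function $A(\theta)-z\cdot\theta$. Then $\nabla A(\zeta)=z$ and $\ell|\zeta|\le|\nabla F(\zeta)|\le|z|+C$. For $\phi(\theta)=(\zeta-\theta)G_{\theta_0}(\theta)$,

$$\mathcal A_\Pi\phi-\mathcal A_{\Pi'}\phi=G_{\theta_0}\frac{ap}{1+ap}(\zeta-\theta)\cdot(\nabla A(\zeta)-\nabla A(\theta))\ge G_{\theta_0}\frac{ap}{2L}|z-\nabla A|^2.$$

The last step is cocoercivity of the gradient of an $L$-smooth convex function. The right side is nonnegative everywhere and at least $cap$ on $B$. Therefore

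$$\{\mathrm{KSD}(Q,\Pi)+\mathrm{KSD}(Q,\Pi')\}\,\|\phi\|_{\mathcal H^d}\ge ca\,Q(B)\min_Bp.$$

Now apply (S2), (S4) and Lemma S2.

Next consider TV. The ratio $w=\pi'/\pi$ equals $w_0/(1+ap)$ for a constant $w_0\ge1$. For $\theta\in B(\theta_0,1/2)$, (S4) gives $p(\theta+u)\ge2p(\theta)$. Hence

$$|w(\theta)-1|+|w(\theta+u)-1|\ge w(\theta)-w(\theta+u)\ge ap(\theta)/4.$$

Integrating gives $\mathrm{TV}(\Pi,\Pi')\ge ca\min_B\pi\,\min_Bp$. Since $\min_B\pi\ge ce^{-V(\theta_0)-C|\theta_0|}$, the triangle inequality finishes the proof. ∎

The two-point testing argument turns this separation into a risk bound for any procedure that misses a region.

**Lemma S4** (The cost of an unvisited region). *Fix a regular $F$, points with $|s_*-\nabla F(\theta_*)|\ge1$, and $J\ge0$. Put*

$$I=I(s_*,\theta_*),\qquad I'=I'(\theta_*),\qquad\mathcal U=\{\psi:D(s_*,\psi)<J\}.$$

*For $R\ge R_0$, let $\mu^R$ be the model of Lemma S1 for $F_R=R^2F(\cdot/R)$. Suppose that, under $\mu^R$, a procedure with at most $M$ draws has no anchor in $R\,\mathcal U$ with probability at least $1/2$. Then its worst-case risk is at least*

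$$ce^{-CR}\min\big\{M^{-1/2}e^{(J/2-I)R^2},\ e^{-\max(I,I')R^2}\big\}.\tag{S5}$$

*The constants $R_0,c,C$ may also depend on upper bounds for $|\theta_*|$, $|s_*|$ and $J$.*

*Proof.* The function $F_R$ is regular with the same parameters, and $D_R(Rs,R\psi)=R^2D(s,\psi)$. Let $\theta_0=R\theta_*$, and let $z$ be a lattice point nearest to $Rs_*$. Lemma S3 applies once $R_0\ge C_2+\sqrt d$.

By (S1), applied to $D_R(\cdot,\psi)$, rounding changes $\sqrt{D_R}$ by at most a constant. Consequently $I_R(z,\theta_0)\le IR^2+CR$, and

$$p(\psi)=\mu^R_\psi(\{z\})\le\bar p:=Ce^{-JR^2+CR}\qquad\text{for }\psi\notin R\,\mathcal U.$$

Choose $a=\min\{a_0,(4M\bar p)^{-1/2}\}$. Let $\delta$ be the separation in Lemma S3, which is at least a quantity of the form (S5).

Stop the procedure just before it first requests a draw in $R\,\mathcal U$. Each draw it does make satisfies

$$\mathrm{KL}(\mu^R_\psi\,\|\,\mu'_\psi)=\log(1+ap)-p\log(1+a)\le\bar pa^2/2.$$

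By the chain rule, the divergence between the two stopped transcripts, including internal randomness, is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

If $\Delta(Q,\Pi)\ge\delta$ has probability at least $1/8$ under $\mu^R$, the risk is at least $\delta/8$. Otherwise, consider the event that the procedure is not stopped and $\Delta(Q,\Pi)<\delta$. It has probability at least $3/8$ under $\mu^R$, and hence at least $1/8$ under $\mu'$. On this event $\Delta(Q,\Pi')\ge\delta$, so the risk is again at least $\delta/8$. ∎

Take $F=L|\theta|^2/4$, $\theta_*=0$, $|s_*|=1$, $J=0$ and $R=R_0$. Then $\mathcal U$ is empty, so

$$\mathcal R(M,K)\ge cM^{-1/2}\quad\text{for all }L>0,\ K\ge1.\tag{S6}$$

For stronger bounds we use $F_0(\theta)=\lambda(|\theta|-1)_+^2/2$. Its conjugate is $F_0^*(s)=|s|+|s|^2/(2\lambda)$. Let $D_0$ denote the corresponding function $D$.

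**Lemma S5** (A self-similar potential). *Let $0<\lambda<L$, $T\ge2$, $0<\xi\le1$ and $\rho=T+2\lambda T^2/\xi$. There is a regular radial $F$ with $F(\rho\theta)=\rho^2F(\theta)$ such that*

$$|F-F_0|\le\xi,\qquad|\nabla F-\nabla F_0|\le\xi,\qquad|D(s,\cdot)-D_0(s,\cdot)|\le\xi$$

*on $B(0,T)$, for all $|s|\le\lambda(T-1)$.*

*Proof.* Choose $0<\ell\le\xi/(2T^2)$ with $L_1=\lambda+\ell<L$. Let $F(\theta)=f(|\theta|)$, where $f(0)=f'(0)=0$ and

$$f''=\ell+\lambda\sum_{j\in\mathbb Z}\mathbf 1_{[\rho^j,\,T\rho^j)}.$$

The intervals are disjoint, so $\ell\le f''\le L_1$ and $F$ is regular. Self-similarity follows from $f''(\rho r)=f''(r)$. For $r\le T$,

$$0\le f'(r)-\lambda(r-1)_+\le\ell T+\frac{\lambda T}{\rho-1}\le\frac\xi T.$$

This gives the gradient bound, and $0\le F-F_0\le\xi$ on $B(0,T)$. For $|s|\le\lambda(T-1)$, the suprema defining $F^*(s)$ and $F_0^*(s)$ are both attained in that ball. Thus $-\xi\le F^*(s)-F_0^*(s)\le0$, which gives the last bound. ∎

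**The basic configuration.** For $\lambda<L$, put

$$\alpha=(1+2\lambda)^{-1/2},\qquad t=1+\alpha,\qquad s=1+1/\alpha.$$

Then $s-\lambda\alpha=t+\lambda\alpha=g$, where $g=(1+\alpha)^2/(2\alpha)\ge2$. For a unit vector $u$, we have $D_0(su,tu)=g^2/(2\lambda)$. Substituting $2\lambda=(1-\alpha^2)/\alpha^2$ gives

$$I_0:=\frac{t^2}2+\frac{\lambda\alpha^2}2+\frac{g^2}{2\lambda}=\frac{1+\alpha}{1-\alpha},\qquad F_0^*(su)=\frac{I_0}\alpha.\tag{S7}$$

Take $F$ from Lemma S5 with $T=2+s/\lambda$ and small $\xi$. Set $\theta_*=tu$, $s_*=su$ and $J=I_0/\alpha-2\xi$. Then $|s_*-\nabla F(\theta_*)|\ge g-\xi\ge1$ and $I\le I_0+2\xi$.

The associated region $\mathcal U_u$ is bounded, because $F$ is strongly convex. If $u\cdot\psi\le0$, then $D(su,\psi)\ge F^*(su)\ge J+\xi$. Hence

$$\text{the closure of }\mathcal U_u\text{ is a compact subset of }\{\psi:u\cdot\psi>0\}.\tag{S8}$$

## B Theoretical Results for the Upper Bounds

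Let $A^\circ(\theta)=A(\theta)-\theta\cdot\nabla A(0)\ge0$ and $v(\theta)=\{|\theta|^2+2A^\circ(\theta)\}^{1/2}$. By (S1), $v$ is $\kappa$-Lipschitz. Its sublevel sets are convex, and

$$|\theta|\le v(\theta),\qquad|V(\theta)-v(\theta)^2/2|\le|\theta|.$$

The function $\langle\cdot\rangle$ is subadditive, and $\langle\log x\rangle\le2|x-1|$ for $x\ge0$.

The first lemma is a stability bound in the spirit of Habeck et al. (2020). The fitting step (2) removes the need for inverse moments of $\widehat Z$.

**Lemma S6** (From the normalizing function to the posterior). *Let $\widehat Z\ge0$ be jointly measurable. Suppose that, for some $0\le\beta<1$ and $\varepsilon\ge1/M$,*

$$\mathbb E\langle\log\widehat Z(\theta)-A(\theta)\rangle\le\varepsilon e^{\beta v(\theta)^2/2}\quad\text{for all }\theta.$$

*Then $\widetilde\Pi$ satisfies Assumption 3, and $\mathbb E\,\Delta(\widetilde\Pi,\Pi)\le C_\beta\,\varepsilon$ for both losses.*

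*Proof.* The class $\mathcal C$ is separable under locally uniform convergence, and $\mathcal E$ is continuous on it by dominated convergence. So $\widetilde A$ can be selected measurably from a countable dense subset.

Put $\widetilde V=|\theta|^2/2+\widetilde A$. Integration by parts gives $d=\mathbb E_{\widetilde\Pi}[\theta\cdot\nabla\widetilde V]$. Since $\theta\cdot\nabla\widetilde V\ge|\theta|^2-|\theta|\ge(|\theta|^2-1)/2$, Assumption 3 holds.

We claim that

$$\int(1+|\theta|)|e^{-V}-e^{-\widetilde V}|\le C\int(1+|\theta|)^2\langle V-\widetilde V\rangle\min\{e^{-V},e^{-\widetilde V}\}.\tag{S9}$$

Work on one ray from the origin, with measure $t^{d-1}dt$. The radial derivatives of both potentials lie in $[t-1,\,1+(1+L)t]$. Let $t_0$ be the first radius at which $|V-\widetilde V|=1$. On $[0,t_0]$ the comparison holds pointwise.

Suppose $t_0<\infty$. The derivative bounds give $t_0\ge c$. They also give an interval of length $c/(1+t_0)\le t_0/2$, ending at $t_0$, on which $|V-\widetilde V|\ge1/2$ and both potentials are at most $V(t_0)+C$. The right integral over the ray is therefore at least $c(1+t_0)^de^{-V(t_0)}$.

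Beyond $t_0$, both potentials are at least $V(t_0)-1+(t-t_0)^2/2-(t-t_0)$. The left integral over $(t_0,\infty)$ is therefore at most $C(1+t_0)^de^{-V(t_0)}$. This proves (S9).

By subadditivity, the integral on the right of (S9) is at most $\mathcal E(A)+\mathcal E(\widetilde A)\le2\mathcal E(A)+1/M$. Moreover,

$$\mathbb E\,\mathcal E(A)\le\varepsilon\int(1+|\theta|)^2e^{-(1-\beta)|\theta|^2/2+|\theta|}d\theta.$$

The integrals of $e^{-V}$ and $e^{-\widetilde V}$ lie in $[c,C]$. After normalizing, we obtain $\mathbb E\int(1+|\theta|)|\widetilde\pi-\pi|\le C_\beta\varepsilon$.

This bounds TV. It also bounds KSD, because every $\phi$ in the unit ball of $\mathcal H^d$ satisfies $\mathbb E_\Pi[\mathcal A_\Pi\phi]=0$ and $|\mathcal A_\Pi\phi|\le C(1+|\theta|)$. ∎

Thus the relative error of $\widehat Z$ may grow almost as fast as $1/\pi$. The hull estimator takes advantage of this.

**Lemma S7** (Error of the hull estimator). *Let $\theta\in\mathrm{conv}\{\psi_1,\dots,\psi_N\}$, with $v(\psi_i)\le w$ for all $i$. If each of these anchors and the origin has at least $n$ draws, then (1) satisfies*

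$$\mathbb E\langle\log\widehat Z(\theta)-A(\theta)\rangle\le(4N+2)\,n^{-1/2}e^{w^2/4+w}.$$

*Proof.* The numerator and denominator of $\check Z(\psi)$ have means $Z(\psi/2)$ and $Z(\psi/2)/Z(\psi)$. In both, the second moment of one summand divided by its squared mean is

$$Z(\psi)/Z(\psi/2)^2=e^{A^\circ(\psi)-2A^\circ(\psi/2)}\le e^{v(\psi)^2/2}.$$

Hence $\mathbb E\langle\log\check Z(\psi_i)-A(\psi_i)\rangle\le4n^{-1/2}e^{w^2/4}$.

Let $\bar Z=\sum_iZ(\psi_i)\widehat{\mathbb E}_{\psi_i}[g_i]$. The cells form a partition, so $\mathbb E\bar Z=Z(\theta)$. Since $g_i^2\le g_i$,

$$\mathrm{Var}(\bar Z)\le n^{-1}Z(\theta)\max_iZ(\psi_i).$$

We have $A(\psi_i)\le w^2/2+w$ and $A(\theta)\ge-|\theta|\ge-w$. Thus $\mathbb E\langle\log\bar Z-A(\theta)\rangle\le2n^{-1/2}e^{w^2/4+w}$.

When $\bar Z>0$, the ratio $\widehat Z/\bar Z$ is a convex combination of the ratios $\check Z(\psi_i)/Z(\psi_i)$. When $\bar Z=0$, also $\widehat Z=0$. Subadditivity finishes the proof. ∎

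The last ingredient is the polytope approximation of Bronshtein and Ivanov (1975). We include its short proof in the form we need.

**Lemma S8** (Polytope approximation). *Let $\mathcal B\subset B(0,2r)$ be nonempty, compact and convex, and let $0<\epsilon<1$. There is a polytope $P$ with at most $C_0^d\epsilon^{-(d-1)/2}$ vertices such that $\mathcal B\subset P\subset\mathcal B':=\mathcal B+B(0,\epsilon r)$.*

*Proof.* Take a $2r\sqrt\epsilon$-net of the stated size on the sphere of radius $4r$. Let $P$ be the convex hull of its projections onto $\mathcal B'$.

For a unit vector $u$, let $x$ maximize $u\cdot x$ on $\mathcal B'$. Choose $t\ge r$ so that $y=x+tu$ lies on the sphere. Let $y'$ be a nearest net point, and let $x'$ be its projection. Since $(y'-x')\cdot(x-x')\le0$,

$$t\,u\cdot(x-x')\le(y-y')\cdot(x-x')-|x-x'|^2\le|y-y'|^2/4\le\epsilon r^2.$$

Thus $u\cdot x'\ge u\cdot x-\epsilon r=\max_{z\in\mathcal B}u\cdot z$. This holds for every $u$, so $\mathcal B\subset P$. ∎

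## C Proofs of the Main Results

### C.1 Theorem 1: Lower Bounds

We give three families of configurations for Lemma S4. Each family has $N$ members, a common $J$, and a ratio $\rho>1$. In each, $J/2-I\ge c$, and the sets $\rho^j\mathcal U_i$, for $j\in\mathbb Z$ and $i\le N$, are pairwise disjoint.

*First family: any $L>3/2$.* Use the basic configuration with $3/2<\lambda<L$, so that $\alpha<1/2$. By (S7), $J>2I$ for small $\xi$. By (S8), $\mathcal U_u$ lies in an annulus. Replacing $\rho$ by a large power of itself makes the dilates disjoint. Here $N=1$.

*Second family: $L\ge200$.* Apply Lemma S5 with $\lambda=L/2$, $T=2$ and $\xi=1/8$, so that $\rho=2+64\lambda$. For a unit vector $u$, take $\theta_*=u$, $s_*=\sqrt\lambda\,u$ and $J=3$. Then $I\le5/4$ and $|s_*-\nabla F(\theta_*)|\ge1$.

The region $\mathcal U_u$ is convex and contains $u$. If $rw\in\mathcal U_u$ with $|w|=1$ and $0\le r\le2$, then

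$$D_0(s_*,rw)=D_0(s_*,ru)+\tfrac12\sqrt\lambda\,r|w-u|^2<4.$$

For $r\le1$, the first term is $\sqrt\lambda(1-r)+1/2$. For $r=2$, it is $(\sqrt\lambda-1)^2/2$. These values exclude $r\le1/2$ and $r=2$. By convexity,

$$\mathcal U_u\subset\{rw:\ 1/2<r<2,\ |w-u|<4\lambda^{-1/4}\}.$$

Choose $N\ge C_0^{-d}L^{(d-1)/4}$ unit vectors at mutual distances at least $8\lambda^{-1/4}$. Their regions are disjoint. So are all the dilates, because $\rho>4$.

*Third family: fixed designs and $L\ge6000$.* Let $\lambda=L/2$, and fix a unit vector $e_1$. For $\theta_*\in B(3e_1/2,1/4)$, put $u=\theta_*/|\theta_*|$, $s_*=\sqrt\lambda\,u$, $J=7$, and

$$F(\theta)=\tfrac\lambda2\,\mathrm{dist}(\theta,[-\theta_*,\theta_*])^2+|\theta|^2/20,$$

where $[-\theta_*,\theta_*]$ is a line segment. This function is regular with $\ell=1/10$ and $L_1=\lambda+1/10$, and $|s_*-\nabla F(\theta_*)|\ge1$.

The conjugate of its first term at $s_*$ is $s_*\cdot\theta_*+1/2$. This value is attained at $\theta_*+u/\sqrt\lambda$, which has norm at most $2$. Hence

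$$s_*\cdot\theta_*+\tfrac12-\tfrac15\le F^*(s_*)\le s_*\cdot\theta_*+\tfrac12.$$

It follows that $I\le2+2/5+1/2<3$. If $y$ is the projection of $\psi$ onto the segment, then

$$D(s_*,\psi)\ge\tfrac12|\sqrt\lambda(\psi-y)-u|^2+\sqrt\lambda\,|\theta_*-y|-\tfrac15.$$

Therefore $\mathcal U\subset B(\theta_*,13/\sqrt\lambda)\subset\{1<|\psi|<2\}$. Choose $N\ge(\sqrt\lambda/104)^d$ centers at mutual distances greater than $26/\sqrt\lambda$, and take $\rho=2$.

*Counting the regions.* Fix one family. Let $\bar I$ bound $I$ and $I'$ over its members, and put $R_M^2=\log M/(J+2\bar I)$. For $R_0\le R\le R_M$, the first entry in (S5) is the minimum. So (S5) is at least $cM^{-1/2}e^{cR^2}$.

Consider the $\lceil2K/N\rceil$ largest powers $R$ of $\rho$ not exceeding $R_M$. Each is at least $\underline R=R_M\rho^{-1-2K/N}$. Together they give at least $2K$ disjoint regions $R\,\mathcal U_i$, and any run visits at most $K$ of them.

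The law of the anchors is the same under all the corresponding models $\mu^R$. In the first two families this holds because $F_R=F$ is a single function. In the third it holds because the design is fixed. So some region is missed with probability at least $1/2$ under its own model.

If $\underline R\ge R_0$, Lemma S4 gives

$$\mathcal R(M,K)\ge cM^{-1/2}\exp\{c\rho^{-4K/N}\log M\}.$$

If $\underline R<R_0$, the exponential is bounded, and the same inequality follows from (S6). This is the lower bound in (3), with $\Lambda_-=N/(4\log\rho)$. The first family proves it for every $L>3/2$ and both types of design. The other two give the values in the table. ∎

### C.2 Theorem 1: Upper Bounds

The loss is bounded under Assumptions 1–3. By enlarging $C$ in (3), we may therefore assume that $K$ exceeds any given constant. In particular, the initial nets and at least one polytope fit in the cache.

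Let $\underline r$ be the smallest label used in Section 3.2. Take $\Lambda_+=5N_{\rm fix}$ or $5N_{\rm ad}$, according to the design. Since $0.9^2<e^{-1/5}$, the stopping rule gives

$$\underline r^2\le C+Ce^{-K/\Lambda_+}\log M.\tag{S10}$$

We show that each $\theta$ with $|\theta|\le r_0$ lies in the convex hull of its assigned anchors, and that these anchors $\psi$ and their label $r$ satisfy

$$r\le2v(\theta)+\underline r,\qquad v(\psi)\le\tfrac43v(\theta)+2\underline r.\tag{S11}$$

*Fixed design.* Put $\epsilon=r/(12\kappa)$. For each unit vector $u$, a net point $\psi$ nearest to $\theta+\epsilon u$ satisfies $|\psi-\theta|\le2\epsilon$ and $u\cdot(\psi-\theta)\ge0$. By separation, $\theta$ lies in the required hull.

The assigned anchors have $v(\psi)\le v(\theta)+r/6$. Either $r=\underline r$ or $v(\theta)\ge|\theta|>r/2$. In both cases (S11) follows.

*Adaptive design.* For $|\theta|\le2r_{j_0}$, a pilot summand has relative second moment

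$$e^{A(2\theta)-2A(\theta)}\le e^{L|\theta|^2}\le M^{1/4}.$$

There are at most $C(\log M)^{d/2}$ integer points in this ball. By Chebyshev's inequality and a union bound, with probability at least $1-CM^{-1/2}$ all of them satisfy $|\widehat V-V|\le1$. They then satisfy $|\widehat V-v^2/2|\le1+v$.

Work on this event, with $r_{\min}$ large. Every point defining $\mathcal B_r$ has $v\le1.1r$. Conversely, if $v(\theta)\le r$, the corners of an integer cube containing $\theta$ have $v\le r+\kappa\sqrt d\le1.01r$. They are therefore among the points defining $\mathcal B_r$. Thus

$$\{v\le r\}\subset\mathcal B_r\subset P_r\subset\{v\le1.2r\}.$$

If $\theta$ uses $P_r$, then either $r=\underline r$ or $v(\theta)>0.9r$. In both cases (S11) holds. If $\theta$ lies in no polytope, then $v(\theta)>r_{j_0}$. Its net then has label $r\le2v(\theta)$, and the argument for the fixed design applies.

*Conclusion.* Each assigned anchor has at least $cM/r$ draws when $M\ge C$. Apply Lemma S7, conditionally on the pilot, with $w=\frac43v(\theta)+2\underline r$. The coefficient of $v^2$ in $w^2/4$ is $4/9<0.45$. Young's inequality and (S11) therefore give

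$$\mathbb E\langle\log\widehat Z(\theta)-A(\theta)\rangle\le CM^{-1/2}e^{C\underline r^2}e^{0.45\,v(\theta)^2}.$$

Failure of the pilot adds at most $CM^{-1/2}$, which is absorbed. For $|\theta|>r_0$ the right side exceeds $1$, so the bound holds there too. Lemma S6 with $\beta=0.9$, together with (S10), gives the upper bound in (3). ∎

### C.3 Theorem 2

*Upper bounds.* Take all draws at the origin, set $\widehat Z(\theta)=\widehat{\mathbb E}_0[e^{\theta\cdot s}]$, and apply (2). Fix $0<\gamma\le1/2$ with $\gamma^2(1+2L)<1$. Put $\nu=1/(1-\gamma)\in(1,2]$ and $W=e^{\theta\cdot s-A(\theta)}$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^\nu\le2\sum\mathbb E|X_i|^\nu$ for independent centered variables and $1\le\nu\le2$. It gives

$$\mathbb E|\widehat Z(\theta)/Z(\theta)-1|\le4M^{-\gamma}\|W\|_\nu,\qquad\log\|W\|_\nu=A^\circ(\nu\theta)/\nu-A^\circ(\theta).$$

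By (S1) and the Cauchy–Schwarz inequality,

$$2A^\circ(\nu\theta)\le\Big(\sqrt{2A^\circ(\theta)}+(\nu-1)\sqrt L\,|\theta|\Big)^2\le\Big(\tfrac12+(\nu-1)^2L\Big)\big(4A^\circ(\theta)+|\theta|^2\big).$$

Set

$$\beta=\frac{1/2+(\nu-1)^2L}{\nu}=1-\frac{1-\gamma^2(1+2L)}{2(1-\gamma)}<1.$$

Then $\log\|W\|_\nu\le(2\beta-1)A^\circ+\beta|\theta|^2/2\le\beta v^2/2$. Lemma S6 gives $\mathcal R(M,1)\le C_\gamma M^{-\gamma}$. If $L<3/2$, take $\gamma=1/2$. Otherwise let $\gamma$ increase to $(1+2L)^{-1/2}$.

*Lower bounds.* The bound in part 1 is (S6). For part 2, use the basic configuration with $\lambda<L$ and $R^2=\log M/J$. By (S8), the regions $R\,\mathcal U_u$ and $R\,\mathcal U_{-u}$ are disjoint. A single anchor misses one of them with probability at least $1/2$. Lemma S4 gives

$$\mathcal R(M,1)\ge ce^{-C\sqrt{\log M}}M^{-\max(I,I')/J}.$$

For TV, $I'=0$. For KSD with $\sigma^2\le1/L<1/\lambda$,

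$$I'\le\frac{t^2}2+\frac{\lambda\alpha^2}2+\xi+\frac{(g+\xi)^2}{2\lambda},$$

and the right side tends to $I_0$ as $\xi\to0$. In both cases (S7) gives $\limsup_{\xi\to0}\max(I,I')/J\le\alpha$. Let $M\to\infty$, then $\xi\to0$, and finally $\lambda\uparrow L$. ∎

### C.4 Proposition 1

Write the $j$th batch as $L\psi_j+\sqrt L\,X_{ji}$ for $i\le m$, where the $X_{ji}$ are independent standard Gaussian vectors. Put $\hat z_j(y)=m^{-1}\sum_ie^{y\cdot X_{ji}}$. At a particle $\theta$, with $y=\sqrt L(\theta-\psi_j)$,

$$\mathrm{ESS}/m=\hat z_j(y)^2/\hat z_j(2y).$$

This ratio is nonincreasing along rays from the origin, because $\log\hat z_j$ is convex. Its population value is $e^{-|y|^2}$. Choose $y_0>0$ with $e^{-y_0^2}=\tau/2$.

On $B(0,2y_0)$, each derivative of $\hat z_j$ of order at most $d$ is unbiased and has variance at most $C/m$. The Sobolev embedding $H^d\subset L^\infty$ on this ball gives

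$$\mathbb E\sup_{|y|\le2y_0}|\hat z_j(y)-e^{|y|^2/2}|^2\le C/m.$$

So, with probability at least $1-C/m$, batch $j$ fails the test for all $|y|=y_0$, and hence for all $|y|\ge y_0$. Take a union bound over the first $\lceil(\log m)^{d/2}\rceil$ batches.

On the resulting event, consider an iteration as in the statement. If the cache has more than $(\log m)^{d/2}$ entries, consider only its first $\lceil(\log m)^{d/2}\rceil$ distinct anchors, indexing batches by distinct anchor; if there are that many, we are done. Otherwise every particle is an anchor or lies within $y_0/\sqrt L$ of one.

Here $V=(1+L)|\theta|^2/2$. Lemma S2 shows that every point of $B(0,c\sqrt{\log m})$ lies within $r_d$ of a particle. Balls of radius $r_d+y_0/\sqrt L$ around the anchors therefore cover this ball. Comparing volumes gives at least $c(\log m)^{d/2}$ anchors. ∎
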